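# The Midpoint Law of Coreset MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing convergence guarantees for Coreset MCMC with data subsampling require the learning rate to vanish. We ask what its Markov chains sample when the learning rate is constant, so that the weights keep fluctuating. For smooth log-concave likelihoods and suitably ergodic kernels, we derive a large-data limit with the dimension, coreset size, and subsample size fixed. Suppose the coreset can adjust every entry of its covariance, and the limiting weight dynamics stay nondegenerate and settle at positive weights. Then the covariance of the coreset posterior, plus *twice* the covariance of its fluctuating mode, equals the full posterior covariance. Subsampling noise therefore makes the draws too narrow, and the midpoint of two chains, dilated by $\sqrt2$, is an asymptotically exact posterior draw. No exact coreset is needed. For nondegenerate i.i.d. data and large enough coresets, we verify the conditions at small normalized learning rates, and at every normalized learning rate in two classes of problems.

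## 1 INTRODUCTION

Posterior sampling is expensive when every step visits all $N$ observations. Stochastic gradient MCMC (Welling and Teh, 2011) uses a subsample instead, and pays for it with extra noise. At a constant step size this noise widens the sampled distribution (Brosse et al., 2018), by an amount that Ornstein–Uhlenbeck limits quantify (Mandt et al., 2017; Negrea et al., 2022). The error can be corrected using an estimate of the noise covariance (e.g., Baek and Berchuck, 2026), or controlled by adding a thermostat variable to the sampler (Jones and Leimkuhler, 2011; Ding et al., 2014).

Bayesian coresets (Huggins et al., 2016) instead replace the data by $M$ weighted points. Coreset MCMC (Chen and Campbell, 2024) runs $K\ge2$ chains on the coreset posterior and uses their states to update the weights by stochastic gradient descent. With subsampling, Chen and Campbell prove that the weights converge if an exact coreset exists, certain uniform moment bounds hold, and the learning rate vanishes. Chen, Huggins, and Campbell (2024) obtain a rate for a tuning-free optimizer with decaying steps, again assuming an exact coreset. Both results bound the distance to the exact weights. Neither describes the draws while the weights are still fluctuating.

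This work describes those draws. One would expect fluctuating weights to spread them out. Under the conditions summarized in the abstract (Assumptions 1–4), the opposite happens. Let $\Sigma/N$ be the equilibrium covariance of the coreset posterior, $V/N$ the covariance of its mode over time, and $H^{-1}/N$ the full posterior covariance. We prove that, as $N\to\infty$,

$$\Sigma+2V=H^{-1}.$$

The coreset posterior shrinks by twice the amount needed to offset its own movement. The identity does not involve the learning rate, subsample size, number of chains, kernel, or noise covariance. It says that the midpoint of two chains has the limiting law of the midpoint of two independent posterior draws. A fixed linear map of the output therefore removes the subsampling error. Equilibration takes on the order of $N^2$ iterations, and a simple preconditioner reduces this to $N^{1+\epsilon}$. To our knowledge, this is the first distributional limit theorem for Coreset MCMC with a constant learning rate and subsampling.

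Several ideas have precedents. Noise-driven drift along a manifold of minimizers is studied by Katzenberger (1991), Blanc et al. (2020), and Li et al. (2022). Yaida (2019) derives identities from the vanishing of the stationary mean gradient. Dieuleveut et al. (2020) and Madhusudanarao and Singh (2026) expand the stationary bias of stochastic approximation in the step size, whereas our identity holds to all orders in the learning rate. Campbell and Broderick (2018) found overconfident coresets with a different cause, a scaling constraint. Our coupling of the chains follows Roberts and Rosenthal (2007).

## 2 BACKGROUND

Let $\ell_1,\ell_2,\ldots$ be log-likelihoods on $\mathbb R^d$ and $\pi_0$ a prior density. The coreset consists of the first $M$ points, and $\ell=(\ell_1,\dots,\ell_M)^\top$. For $v\in\mathbb R^M_+$ and $\mathcal S\subseteq[N]$ of size $S$, write

$$\hat L=\frac1N\sum_{n=1}^N\ell_n,\qquad L_v=v^\top\ell,\qquad L_{\mathcal S}=\frac1S\sum_{n\in\mathcal S}\ell_n .$$

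The posterior is $\pi\propto e^{N\hat L}\pi_0$. The coreset posterior with weights $w=Nv$ is $\pi_w\propto e^{NL_v}\pi_0$, which we assume is normalizable. Let $\kappa_w$ be a $\pi_w$-invariant Markov kernel.

At iteration $t$, Coreset MCMC holds weights $w_t=Nv_t$ and states $\theta_{t1},\dots,\theta_{tK}$. Let $\mathsf C_t$ denote sample covariance across these states, with divisor $K-1$. The method draws a fresh subsample $\mathcal S_t$ uniformly without replacement and sets

$$g_t=\mathsf C_t\big(\ell,\;N(L_{v_t}-L_{\mathcal S_t})\big),\qquad w_{t+1}=\operatorname{proj}_{\mathbb R^M_+}(w_t-\gamma g_t).\tag{1}$$

It then draws $\theta_{(t+1)k}\sim\kappa_{w_{t+1}}(\cdot\mid\theta_{tk})$ independently over $k$. For independent draws from $\pi_{w_t}$, the vector $g_t$ is unbiased for the gradient of $\mathrm{KL}(\pi_w\|\pi)$ at $w_t$.

## 3 THE MIDPOINT LAW

### 3.1 Setup

We let $N\to\infty$ along a fixed data sequence, with $d,M,K,S$, and $\gamma>0$ fixed. Probabilities refer to the randomness of the algorithm.

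**Assumption 1 (Regular model).** Each $\ell_n$ is concave and $C^3$. It and its first three derivatives are bounded on compact sets, uniformly in $n$. The prior density is bounded, positive, and $C^1$. The functions $\hat L$ converge pointwise to a function $L$ with a maximizer $\theta^\star$, and

$$H=-\nabla^2L(\theta^\star)\succ0,\qquad \frac1N\sum_{n=1}^N\nabla\ell_n(\theta^\star)\nabla\ell_n(\theta^\star)^\top\to\mathcal I\succ0 .$$

The derivative bounds make $\hat L\to L$ hold in $C^2$ on compact sets. Hence $\hat L$ eventually has a unique maximizer $\hat\theta$, and $\hat\theta\to\theta^\star$. The model may be misspecified.

Let $J(\theta)$ be the $M\times d$ matrix with rows $\nabla\ell_m(\theta)^\top$. Let $\mathcal V$ be the set of $v\in(0,\infty)^M$ for which $L_v$ has a maximizer $\mu_v$ with

$$H_v=-\nabla^2L_v(\mu_v)\succ0,\qquad \operatorname{rank}J(\mu_v)=d.$$

By the implicit function theorem, $\mathcal V$ is open and $\mu_v$ has derivative $H_v^{-1}J(\mu_v)^\top$. We fix $v_0\in\mathcal V$ and start the chains within $O(N^{-1/2})$ of $\mu_{v_0}$. Put $\mathsf d(v,v')=|v-v'|+\sqrt N|\mu_v-\mu_{v'}|$.

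**Assumption 2 (Kernel regularity).** For each compact $U\subset\mathcal V$ there are $c,C>0$ and $\beta<1$ such that the following hold for large $N$, all $v,v'\in U$, and all $\theta$ with $\sqrt N|\theta-\mu_v|\le\log^2N$.

(a) $\kappa_{Nv}W_v(\theta)\le\beta W_v(\theta)+C$, where $W_v(\theta)=\exp\big(c\sqrt N|H_v^{1/2}(\theta-\mu_v)|\big)$.

(b) $\|\kappa_{Nv}^n(\cdot\mid\theta)-\pi_{Nv}\|_{\rm TV}\le N^{-1/2}\log^CN$ for $n=\lceil\log^CN\rceil$.

(c) $\|\kappa_{Nv}(\cdot\mid\theta)-\kappa_{Nv'}(\cdot\mid\theta)\|_{\rm TV}\le(\mathsf d(v,v')+N^{-1/2})\log^CN$.

Lemma 2 in Appendix A verifies this for exact draws, lazy exact draws, and a random-walk Metropolis kernel.

### 3.2 Algorithm

**Iteration:** Run (1) with constant $\gamma$.

**Optional acceleration:** Fix $\epsilon\in(0,1/2]$ and choose a gain $0\le\omega\le N^{1-\epsilon}$. At time $t_0=N\lceil\log^2N\rceil$, record $\theta^\circ=\theta_{t_01}$. Let $\Pi^\circ$ be the orthogonal projection onto $\ker J(\theta^\circ)^\top$. For $t\ge t_0$, replace $g_t$ in the weight update by $(I+\omega\Pi^\circ)g_t$. The choice $\omega=0$ is the original algorithm. The relevant time scale is

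$$T_N=N^2/(1+\omega).$$

**Output:** For a set $\mathcal T$ of retained iterations, let $\bar\theta$ be the average of $(\theta_{t1}+\theta_{t2})/2$ over $t\in\mathcal T$. Return

$$\tilde\theta_t=\bar\theta+\sqrt2\left(\frac{\theta_{t1}+\theta_{t2}}2-\bar\theta\right),\qquad t\in\mathcal T.\tag{2}$$

**Complexity:** Acceleration needs $M$ gradient evaluations once, and $O(Md)$ extra operations per iteration. No iteration makes a full pass over the data.

### 3.3 Convergence Analysis

Proofs are in Appendix A. We first define the limiting objects. Let $J=J(\theta^\star)$ and $A=J^\top J$, and let $\Pi$ be the orthogonal projection onto $\ker J^\top$. With $h_m=-\nabla^2\ell_m(\theta^\star)$, define $\mathcal H$ on symmetric matrices by $(\mathcal HY)_m=\operatorname{tr}(h_mY)$.

For $\Sigma\succ0$, set

$$B=\Sigma A\Sigma H,\qquad \Omega=\frac{K\Sigma\mathcal I\Sigma+\operatorname{tr}(\Sigma\mathcal I)\Sigma}{K-1}.$$

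When $A\succ0$, the matrix $B$ is a product of two positive definite matrices and has positive eigenvalues. Hence

$$BV+VB^\top=\frac\gamma S\,\Sigma A\Omega A\Sigma\tag{3}$$

has a unique solution $V=V(\Sigma)\succ0$. Define

$$R(\Sigma)=\Sigma+2V(\Sigma)-H^{-1},\qquad F(\Sigma)=\tfrac14\big(\Sigma HR+RH\Sigma\big).\tag{4}$$

The normalized weights follow two differential equations in turn:

$$\dot u=\gamma J(\mu_u)H_u^{-1}\nabla L(\mu_u),\qquad u(0)=v_0,\tag{5}$$

$$\dot v=\gamma\,\Pi\mathcal HF(H_v^{-1}),\qquad v(0)=u(\infty).\tag{6}$$

Equation (5) moves the coreset mode to $\theta^\star$, on the time scale $N$. Equation (6) keeps the mode there and changes the curvature, on the time scale $T_N$.

**Assumption 3 (Interior paths).** The solution of (5) stays in a compact subset of $\mathcal V$. The solution of (6) stays in $\mathcal V$ for all time.

The first condition implies that $u(\infty)$ exists and that $\mu_{u(\infty)}=\theta^\star$, so $A\succ0$ (see Step 3 in Appendix A.2). Write $\Sigma_\tau=H_{v(\tau)}^{-1}$. We split each rescaled draw into a shared part and an individual part:

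$$\sqrt N(\theta_{tk}-\hat\theta)=b_t+y_{tk},\qquad b_t=\sqrt N(\mu_{v_t}-\hat\theta),\qquad y_{tk}=\sqrt N(\theta_{tk}-\mu_{v_t}).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $0\le\tau_1<\tau_2$ and let $\mathcal T=\{t:\tau_1\le(t-t_0)/T_N<\tau_2\}$. Then, in probability,*

$$\max_{t\in\mathcal T}\big|v_t-v((t-t_0)/T_N)\big|\to0,$$

*and for every polynomial $\phi$,*

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\phi(b_t,y_{t1},\dots,y_{tK})\to\frac1{\tau_2-\tau_1}\int_{\tau_1}^{\tau_2}\mathbb E_\tau\,\phi(b,y_1,\dots,y_K)\,d\tau .$$

*Under $\mathbb E_\tau$, the variables $b\sim\mathcal N(0,V(\Sigma_\tau))$ and $y_1,\dots,y_K\sim\mathcal N(0,\Sigma_\tau)$ are independent.*

The limit does not depend on the kernel. This agrees with the observation of Chen and Campbell (2024) that the mixing rate had little effect in their Gaussian simulations.

**Assumption 4 (Equilibrium).** The map $\Pi\mathcal H$ is injective on symmetric matrices, and $v(\tau)$ converges to a point of $\mathcal V$.

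Injectivity means that the weights can change the curvature in any direction without moving the mode. It requires $M\ge d+d(d+1)/2$, but it does not require an exact coreset. Write $\Sigma_\infty=\lim_{\tau\to\infty}\Sigma_\tau$ and $V_\infty=V(\Sigma_\infty)$.

**Theorem 2 (Midpoint law).** *Suppose Assumptions 1–4 hold. Then*

$$\Sigma_\infty+2V_\infty=H^{-1}.\tag{7}$$

*Take $(\tau_1,\tau_2)=(\tau,2\tau)$ in the definition of $\mathcal T$. For every polynomial or bounded continuous $\phi$, and every $\delta>0$, the output (2) satisfies*

$$\lim_{\tau\to\infty}\limsup_{N\to\infty}\mathbb P\left(\left|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\phi\big(\sqrt N(\tilde\theta_t-\hat\theta)\big)-\int\phi\big(\sqrt N(\theta-\hat\theta)\big)\,\pi(d\theta)\right|>\delta\right)=0 .$$

*In the same sense, the empirical law of the uncorrected draws $\sqrt N(\theta_{t1}-\hat\theta)$ converges to $\mathcal N(0,H^{-1}-V_\infty)$, and*

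$$\tfrac12H^{-1}\prec H^{-1}-V_\infty\prec H^{-1}.$$

The run has $O(\tau N^2)$ iterations when $\omega=0$, and $O(\tau N^{1+\epsilon})$ when $\omega=N^{1-\epsilon}$.

Assumptions 3 and 4 concern deterministic equations that do not involve $N$. We verify them in terms of the normalized learning rate $\rho$ and the positive root $s_\rho$ of $s+\rho s^2=1$:

$$\rho=\frac{\gamma M(K+d)}{S(K-1)},\qquad s_\rho=\frac2{1+\sqrt{1+4\rho}} .$$

**Theorem 3.** *Let the data be i.i.d., with Assumption 1 holding almost surely, with deterministic bounds and $L=\mathbb E\ell_1$. Suppose there is no symmetric $Y\ne0$ for which $\operatorname{tr}(h_1Y)$ is almost surely a linear function of $\nabla\ell_1(\theta^\star)$. Fix $K$, $S$, and $\rho>0$, and initialize $w_{0m}=\alpha N/M$. Almost surely, Assumptions 3 and 4 hold for all sufficiently large $M$ in each of the following cases.*

*(i) $\alpha=1$ and $\rho\le\rho_0$, where $\rho_0>0$ depends only on the model, the data distribution, and $K$.*

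*(ii) $\mathcal I=H$, $\rho$ is arbitrary, and $\alpha=1/s_\rho$.*

*(iii) $\alpha=1$, $\rho$ is arbitrary, and the model is linear regression with unit noise variance. The covariates are bounded and spherically symmetric. The true noise is bounded, centered, of unit variance, and independent of the covariates.*

*In cases (ii) and (iii), $\Sigma_\infty\to s_\rho H^{-1}$ as $M\to\infty$.*

The condition on $Y$ holds, for example, in logistic regression when the bounded covariates have a density and both labels have positive conditional probability.

### 3.4 Intuition from a Representative Model

Take $d=1$, $\pi=\mathcal N(0,1)$, and $\pi_w=\mathcal N(\mu,s)$, and let $f=\log(\pi_w/\pi)$. Draw $\theta_1,\theta_2$ independently from $\pi_w$. Their midpoint $\vartheta$ and their difference $\Delta$ are independent. For any quadratic $q$ we have $q(\theta_1)-q(\theta_2)=q'(\vartheta)\Delta$. The component of the gradient that controls the curvature is therefore

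$$\operatorname{Cov}_{\pi_w}\!\big(\tfrac12\theta^2,f\big)=\tfrac12\,\mathbb E[\Delta^2]\;\mathbb E[\vartheta f'(\vartheta)]=s\left(\mathbb E\vartheta^2-\tfrac12\right).$$

If $s$ varies slowly while $\mu$ fluctuates, this averages to zero when the midpoint has second moment $1/2$. That is the value for two independent draws from $\pi$.

**Effect of the number of chains ($K$):** A covariance is a statistic of pairs, so the factor in (7) is two for every $K$. The sum of $j$ rescaled chains, divided by $\sqrt j$, has limiting covariance $H^{-1}+(j-2)V_\infty$. Only $j=2$ is calibrated.

**Effect of freezing the weights:** In cases (ii) and (iii), for large $M$, a frozen coreset posterior has about $s_\rho$ times the correct covariance. This factor tends to zero as $\rho$ grows. The running chains have factor about $(1+s_\rho)/2$, and the output (2) has factor one. At $\rho=2$, the three factors are $1/2$, $3/4$, and $1$.

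**Effect of the model:** Chen and Campbell (2024) study a Gaussian location model with $\sum_mw_m=N$. There the coreset covariance cannot change, so the effect does not appear.

## 4 CONCLUSION

This paper identified the large-data law of Coreset MCMC with a constant learning rate and subsampled gradients. At an interior equilibrium with fully adjustable curvature, single chains are underdispersed and the dilated midpoint of two chains is asymptotically exact.

Exactness here is on the Bernstein–von Mises scale, in fixed dimension, and says nothing about higher-order corrections. The analysis covers plain and preconditioned stochastic gradient descent, and does not cover ADAM. Outside the cases of Theorem 3, we have not proved that (6) converges or keeps the weights positive.

## A PROOFS

The notation $\tilde O(\cdot)$ hides a deterministic power of $\log N$, uniformly over time indices. The constants $c,C$ may change between lines. "With high probability" (w.h.p.) means with probability tending to one. Hats denote quantities computed from $\hat L$ and the first $N$ observations at $\hat\theta$. Thus $\hat J,\hat A,\hat H,\hat{\mathcal I},\hat{\mathcal H},\hat\Omega,\hat V,\hat F$ converge to their unhatted versions.

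We use two elementary facts. First, let $G$ be $L$, $\hat L$, or $L_v$ with $v$ in a compact subset of $\mathcal V$. It is concave everywhere and strongly concave on a fixed ball around its maximizer $\theta_G$. Hence, uniformly on compact sets,

$$|\nabla G(\theta)|\asymp|\theta-\theta_G|,\qquad G(\theta_G)-G(\theta)\asymp|\theta-\theta_G|^2.\tag{8}$$

Second, suppose martingale differences are bounded by a deterministic $C_N$. By Azuma's inequality and a union bound, w.h.p. their sum over every interval $[s,t)\subset[0,N^3]$ is at most $C_N\sqrt{t-s}\,\log N$ in absolute value.

### A.1 Coreset Posteriors and Kernels

**Lemma 1.** *Suppose Assumption 1 holds. Uniformly for $v$ in a compact subset of $\mathcal V$, the law of $y=\sqrt N(\theta-\mu_v)$ under $\pi_{Nv}$ is within $\tilde O(N^{-1/2})$ of $\mathcal N(0,H_v^{-1})$ in total variation. Each of its exponential moments is bounded for large $N$. The same holds for $\pi$, with $\hat\theta$ and $\hat H$.*

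*Proof.* On $|y|\le\log N$, the log density is a constant plus $-\frac12y^\top H_vy+\tilde O(N^{-1/2})$. Concavity gives $N(L_v(\theta)-L_v(\mu_v))\le-c\min(|y|^2,\sqrt N|y|)$ everywhere. Since $\pi_0$ is bounded, this controls the remaining mass and the exponential moments. The argument for $\pi$ is the same. ∎

**Lemma 2.** *Under Assumption 1, Assumption 2 holds for $\kappa_w(\cdot\mid\theta)=\beta\delta_\theta+(1-\beta)\pi_w$ with $\beta\in[0,1)$. It also holds for random-walk Metropolis with proposals uniform on a ball of radius $r/\sqrt N$, for any fixed $r>0$.*

*Proof.* The first claim follows from Lemma 1, because the Gaussian approximations at $v$ and $v'$ are within $O(\mathsf d(v,v'))$ in total variation.

For the second claim, work in the coordinate $y$ and first take the target to be exactly $\mathcal N(0,H_v^{-1})$. Proposals that decrease $|H_v^{1/2}y|$ are accepted, and for large $|y|$ a fixed fraction decrease it by a fixed amount. Proposals that increase it by any fixed amount have acceptance probability tending to zero as $|y|\to\infty$. This gives the drift condition (a) for all $y$. On each bounded set, a power of the kernel satisfies a minorization condition, uniformly in $v$. Harris' theorem (Hairer and Mattingly, 2011) then bounds the $n$-step total variation error by $C\beta_1^nW_v$, with $C$ and $\beta_1<1$ depending only on the drift and minorization constants.

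When $|y|=\tilde O(1)$, the true log acceptance ratio differs from the Gaussian one by $\tilde O(N^{-1/2})$. Since $W_v$ changes by a bounded factor in one step, (a) carries over. Adding the one-step discrepancies over $\lceil\log^3N\rceil$ steps gives (b). If $\mathsf d(v,v')\le1$, the Gaussian log ratios at $v$ and $v'$ differ by $\tilde O(\mathsf d(v,v'))$, which gives (c). Otherwise (c) is trivial. ∎

### A.2 Proof of Theorem 1

Let $t_1=t_0+\lceil\tau_2T_N\rceil$ and $\eta=N^{-\epsilon}$, so that $N^{-1/2}\le\eta$ and $\omega/N\le\eta$. Choose compact sets $U\subset\operatorname{int}U'$ in $\mathcal V$ such that the interior of $U$ contains the closure of the path $u$ and the path $v([0,\tau_2+1])$. We apply Assumption 2 on $U'$. Define

$$x_t=\sqrt N\hat J^\top v_t=\sqrt N\,\nabla L_{v_t}(\hat\theta).$$

For an exponent $a$ chosen in Step 4, let $\sigma$ be the first time $t$ at which one of the following occurs:

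- $t=t_1$;
- $v_t\notin U$;
- $W_{v_t}(\theta_{tk})>N^5$ for some $k$;
- $t\ge t_0$ and $|x_t|>\log^aN$.

We will show that $\sigma=t_1$ w.h.p. Before $\sigma$, we have $|y_{tk}|\le C\log N$. Let $\mathcal F_t$ be the history through $(w_t,\theta_t)$, excluding $\mathcal S_t$. Write $y_t=(y_{t1},\dots,y_{tK})$, let $Q_t$ be its sample covariance matrix, and put $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$.

**Step 1: One-step expansions.** For $t<\sigma$, Taylor expansion about $\mu_{v_t}$ gives

$$g_t=-J(\mu_{v_t})Q_t\nabla L_{\mathcal S_t}(\mu_{v_t})+\tilde O(N^{-1/2}).\tag{9}$$

In particular, $g_t=\tilde O(1)$.

Now let $t_0\le t<\sigma$. By (8) and Taylor's theorem, any $v_t\in U'$ with $x_t=\tilde O(1)$ satisfies

$$b_t=H_{v_t}^{-1}x_t+\tilde O(N^{-1/2}).\tag{10}$$

Thus $b_t$ and $z^\circ=\sqrt N(\theta^\circ-\hat\theta)$ are $\tilde O(1)$. Define

$$f_t(y)=b_t^\top\hat Hy-\tfrac12y^\top(H_{v_t}-\hat H)y,\qquad Z_t(y)=\tfrac12(b_t+y-z^\circ)(b_t+y-z^\circ)^\top,$$

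and $\zeta_t=\nabla L_{\mathcal S_t}(\hat\theta)$. The vector $\zeta_t$ is bounded. Given $\mathcal F_t$, it has mean zero and covariance $\frac{N-S}{(N-1)S}\hat{\mathcal I}$. Up to terms that do not depend on $k$,

$$\begin{aligned}
\ell(\theta_{tk})&=N^{-1/2}\hat Jy_{tk}+\tilde O(N^{-1}),\\
\Pi^\circ\ell(\theta_{tk})&=-N^{-1}\Pi^\circ\hat{\mathcal H}Z_t(y_{tk})+\tilde O(N^{-3/2}),\\
N(L_{v_t}-\hat L)(\theta_{tk})&=f_t(y_{tk})+\tilde O(N^{-1/2}),\\
N(\hat L-L_{\mathcal S_t})(\theta_{tk})&=-\sqrt N\zeta_t^\top y_{tk}+\tilde O(1).
\end{aligned}$$

The second line is an expansion about $\theta^\circ$, where $\Pi^\circ$ removes the linear term exactly. Taking sample covariances gives

$$\begin{aligned}
\bar g_t&=N^{-1/2}\hat J\,\mathsf C_t(y,f_t)+\tilde O(N^{-1}),& g_t-\bar g_t&=-\hat JQ_t\zeta_t+\tilde O(N^{-1/2}),\\
\Pi^\circ\bar g_t&=-N^{-1}\Pi^\circ\hat{\mathcal H}\,\mathsf C_t(Z_t,f_t)+\tilde O(N^{-3/2}),&\Pi^\circ(g_t-\bar g_t)&=\tilde O(N^{-1/2}).
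\end{aligned}\tag{11}$$

By (9) and (11), every step of $v_t$ before $\sigma$ has size $\tilde O(N^{-1}+\omega N^{-3/2})=\tilde O(N^{-1/2})$. So the projection in (1) is inactive and $v_\sigma\in U'$.

For $t_0\le t<\sigma$, we have $x_{t+1}-x_t=-\gamma N^{-1/2}\hat J^\top(I+\omega\Pi^\circ)g_t$ and $\hat J^\top\Pi^\circ=\tilde O(N^{-1/2})$. Writing $\hat J^\top\Pi^\circ g_t=(\hat J^\top\Pi^\circ)(\Pi^\circ g_t)$, we obtain

$$\begin{aligned}
\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]&=-\frac\gamma N\hat A\,\mathsf C_t(y,f_t)+\tilde O(\eta/N),\\
x_{t+1}-x_t&=\frac\gamma{\sqrt N}\hat AQ_t\zeta_t+\tilde O(\eta/\sqrt N).
\end{aligned}\tag{12}$$

Using (9) before $t_0$, and (10) and (12) afterwards,

$$\mathsf d(v_t,v_{t+1})=\tilde O(N^{-1/2})\qquad\text{for all }t<\sigma.\tag{13}$$

**Step 2: Averaging over the chains.** Let $\mathsf G_v$ denote expectation over $K$ independent $\mathcal N(0,H_v^{-1})$ vectors.

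**Lemma 3.** *W.h.p., $W_{v_t}(\theta_{tk})\le N^5$ for all $t\le\sigma$ and all $k$. Moreover, let $t_*\in\{0,t_0\}$, and let $\phi_r$ be polynomials of bounded degree with $\mathcal F_r$-measurable coefficients. Suppose that on $[t_*,\sigma)$ the coefficients are $\tilde O(1)$ and change by $\tilde O(N^{-1/2})$ per step. Then w.h.p., for all $t_*\le s<t\le\sigma$,*

$$\sum_{r=s}^{t-1}\big(\phi_r(y_r)-\mathsf G_{v_r}\phi_r\big)=\tilde O\big(\sqrt{t-s}+(t-s)N^{-1/2}\big).$$

*Proof.* Freeze the weights from time $\sigma$ on and let the chains continue, so that (13) holds at all times. Let $\sigma'$ be the first time some $|y_{tk}|$ exceeds $\frac12\log^2N$. For $t<\sigma'$, (13) gives $W_{v_{t+1}}(\theta_{tk})\le(1+o(1))W_{v_t}(\theta_{tk})$. Iterating Assumption 2(a) yields, for $s\le t$,

$$\mathbb E\big[W_{v_t}(\theta_{tk})\,1\{t\le\sigma'\}\mid\mathcal F_s\big]\le W_{v_s}(\theta_{sk})+C.\tag{14}$$

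Take $s=0$ and apply Markov's inequality at the at most $N^3$ times $t\le t_1$. W.h.p., no $W_{v_t}(\theta_{tk})$ exceeds $N^5$ for $t\le t_1\wedge\sigma'$. One of them must exceed $N^5$ at $\sigma'$, so the first claim follows.

Let $n$ be as in Assumption 2(b), and condition on $\mathcal F_s$ with $s<\sigma$. By (14), the probability that $\sigma'\le s+n$ is at most $CnN^5e^{-c\log^2N}$. Couple the chains step by step with $K$ independent chains that start at $\theta_s$ and use the fixed kernel $\kappa_{Nv_s}$. By (13) and Assumption 2(c), the coupling fails within $n$ steps with probability $\tilde O(N^{-1/2})$. By Assumption 2(b) and Lemma 1, the conditional law of $\sqrt N(\theta_{s+n}-\mu_{v_s})$ is therefore within $\tilde O(N^{-1/2})$ of $\mathcal N(0,H_{v_s}^{-1})^{\otimes K}$ in total variation.

For $t_*\le r-n<\sigma$, let $\tilde\phi_r=\phi_{r-n}(\sqrt N(\theta_r-\mu_{v_{r-n}}))$, replaced by zero if the argument has norm above $\log^2N$. Put $\xi_r=\tilde\phi_r-\mathbb E[\tilde\phi_r\mid\mathcal F_{r-n}]$ for these $r$, and $\xi_r=0$ otherwise. The previous paragraph and (13) give

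$$\phi_r(y_r)-\mathsf G_{v_r}\phi_r=\xi_r+\tilde O(N^{-1/2}),\qquad t_*+n\le r<\sigma .$$

Along each residue class modulo $n$, the $\xi_r$ are martingale differences of size $\tilde O(1)$. Apply Azuma's inequality to each class. The first $n$ terms contribute $\tilde O(1)$. ∎

**Step 3: Locating the mode.** Let $\hat\Psi(v)=\hat L(\hat\theta)-\hat L(\mu_v)$, and define $\Psi$ in the same way from $L$. Then

$$\nabla\hat\Psi(v)=-J(\mu_v)H_v^{-1}\nabla\hat L(\mu_v),$$

and (5) reads $\dot u=-\gamma\nabla\Psi(u)$. By (8) and the rank condition in $\mathcal V$,

$$\hat\Psi^{1/2}\asymp|\mu_v-\hat\theta|\asymp|\nabla\hat\Psi|\qquad\text{on }U'.$$

So $\hat\Psi^{1/2}$ is locally Lipschitz, and it decays exponentially along the gradient flow, as does the speed of the flow. The same holds for $\Psi$ on any compact subset of $\mathcal V$. This shows that $u(\infty)$ exists and has mode $\theta^\star$.

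We have $\mathsf G_vQ=H_v^{-1}$. Combine (9), Lemma 3, and Azuma's inequality for $g_t-\bar g_t$. W.h.p., for $s<t\le\sigma\wedge t_0$ with $t-s\le N$,

$$v_t-v_s=-\frac\gamma N\sum_{r=s}^{t-1}\nabla\hat\Psi(v_r)+\tilde O(N^{-1/2}).$$

By Grönwall's inequality, on each block of $N$ iterations $v_t$ stays within $\tilde O(N^{-1/2})$ of the gradient flow started at the beginning of the block. Hence, for some $\lambda<1$ and every completed block,

$$\hat\Psi(v_{(j+1)N})^{1/2}\le\lambda\,\hat\Psi(v_{jN})^{1/2}+\tilde O(N^{-1/2}),$$

and the displacement within block $j$ is at most $C\lambda^j+\tilde O(N^{-1/2})$.

Since $\nabla\hat\Psi\to\nabla\Psi$ uniformly on $U'$, we have $v_t=u(t/N)+o(1)$ on any fixed number $j_0$ of blocks. The remaining blocks, at most $\lceil\log^2N\rceil$ of them, contribute a total displacement of at most $C\lambda^{j_0}+o(1)$. As $j_0$ is arbitrary, $v_t=u(t/N)+o(1)$ uniformly for $t\le\sigma\wedge t_0$. Therefore, w.h.p.,

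$$\sigma\ge t_0,\qquad v_{t_0}=v(0)+o(1),\qquad|x_{t_0}|\le\log^{a_0}N.\tag{15}$$

The exponent $a_0$ does not depend on $a$, which plays no role before time $t_0$.

**Step 4: Fluctuations of the mode.** Define the Ornstein–Uhlenbeck generator

$$\mathcal L_\Sigma p(x)=-\gamma(\hat A\Sigma\hat H\Sigma x)^\top\nabla p(x)+\frac{\gamma^2}{2S}\operatorname{tr}\big(\hat A\hat\Omega\hat A\,\nabla^2p(x)\big).$$

By (3), if $x$ has its invariant law, then $\Sigma x\sim\mathcal N(0,\hat V(\Sigma))$.

Write $\Sigma^{(r)}=H_{v_r}^{-1}$. For a fixed polynomial $p$, a second-order expansion and (12) give

$$N\,\mathbb E[p(x_{r+1})-p(x_r)\mid\mathcal F_r]=-\gamma\nabla p^\top\hat A\,\mathsf C_r(y,f_r)+\frac{\gamma^2}{2S}\operatorname{tr}\big(\hat AQ_r\hat{\mathcal I}Q_r\hat A\,\nabla^2p\big)+\tilde O(\eta),$$

with derivatives evaluated at $x_r$. The leading terms form a polynomial in $y_r$ to which Lemma 3 applies. Gaussian and Wishart moments give

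$$\mathsf G_{v_r}\mathsf C(y,f_r)=\Sigma^{(r)}\hat Hb_r,\qquad \mathsf G_{v_r}\big[Q\hat{\mathcal I}Q\big]=\hat\Omega(\Sigma^{(r)}).$$

By (10), the Gaussian average of the leading terms is thus $\mathcal L_{\Sigma^{(r)}}p(x_r)+\tilde O(N^{-1/2})$.

Let $\bar p=1+\sup_{|x|\le\log^aN}|\nabla p(x)|$. Since $|Q_r|\le C\log^2N$, (12) bounds the centered increments of $p(x_r)$ by $C\bar pN^{-1/2}\log^2N$. So w.h.p., for all $t_0\le s<t\le\sigma$, with $D=(t-s)/N$,

$$p(x_t)-p(x_s)=\frac1N\sum_{r=s}^{t-1}\mathcal L_{\Sigma^{(r)}}p(x_r)+O\big(\bar p\sqrt D\log^3N\big)+\tilde O\big(\eta(1+D)\big).\tag{16}$$

By linearity, this also holds for $p(x)=x^\top\hat A^{-1}x$. For this choice,

$$\mathcal L_\Sigma p=-2\gamma x^\top\Sigma\hat H\Sigma x+O(1)\le-c|x|^2+C.$$

Choose $a>\max(a_0,3)$ and put $\Lambda=\log^aN$. Suppose that $|x_\sigma|>\Lambda$, so that $p(x_\sigma)\ge2c_1\Lambda^2$ for a constant $c_1>0$. By (15), there is a last time $s\in[t_0,\sigma)$ with $p(x_s)\le c_1\Lambda^2$. The steps of $x_r$ are $o(1)$, so $|x_r|\ge c\Lambda$ throughout $[s,\sigma)$. Then (16) gives

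$$c_1\Lambda^2\le-c\Lambda^2D+C\Lambda\sqrt D\log^3N+o(1)(1+D)\le C\log^6N,$$

which is false for large $N$. So w.h.p. $|x_t|\le\Lambda$ for all $t_0\le t\le\sigma$.

**Step 5: Block averages.** For $t_0\le t\le\sigma$, we have $J(\theta^\circ)^\top v_t=\nabla L_{v_t}(\theta^\circ)=\tilde O(N^{-1/2})$. Hence $v_t=\Pi^\circ v_t+\tilde O(N^{-1/2})$. Also, $\Pi^\circ(v_{r+1}-v_r)=-\gamma(N/T_N)\Pi^\circ g_r$.

By (11) and Azuma's inequality, the centered parts of these increments sum to $\tilde O(\sqrt{N/T_N})=\tilde O(\eta^{1/2})$ over any subinterval of $[t_0,\sigma)$. Therefore, w.h.p., for $t_0\le s<t\le\sigma$,

$$v_t-v_s=\frac\gamma{T_N}\sum_{r=s}^{t-1}\Pi^\circ\hat{\mathcal H}\,\mathsf C_r(Z_r,f_r)+\tilde O(\eta^{1/2}).\tag{17}$$

Consider a block $[s,s+T)\subset[t_0,\sigma)$ of length $T=\lceil N\eta^{-1/2}\rceil$. Since $T/T_N=O(\eta^{1/2})$, (17) shows that $v_r=v_s+\tilde O(\eta^{1/2})$ on the block. Dividing (16) by $D=T/N$ gives

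$$\frac1T\sum_{r=s}^{s+T-1}\mathcal L_{\Sigma^{(s)}}p(x_r)=\tilde O(\eta^{1/4}).$$

This holds simultaneously for all monomials up to a fixed degree. It therefore holds for all their linear combinations with $\tilde O(1)$ coefficients, even random ones.

On polynomials of bounded degree, $\mathcal L_\Sigma$ is block triangular with respect to degree. On the diagonal block of degree $j\ge1$, its eigenvalues are $-\gamma$ times sums of $j$ eigenvalues of $\hat A\Sigma\hat H\Sigma$. These are negative and bounded away from zero. So the range of $\mathcal L_\Sigma$ has codimension one, and it consists exactly of the polynomials with mean zero under the invariant law. By compactness, there is a right inverse on this range that is bounded uniformly in $N$ and in $\Sigma=H_v^{-1}$, $v\in U$.

It follows that the block average of any polynomial in $x_r$ equals its invariant mean, up to $\tilde O(\eta^{1/4})$. Combining this with Lemma 3 and (10), w.h.p.,

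$$\frac1T\sum_{r=s}^{s+T-1}\phi(b_r,y_r)=\mathbb E\,\phi(b,y)+\tilde O(\eta^{1/4}).\tag{18}$$

Here $b\sim\mathcal N(0,\hat V(\Sigma^{(s)}))$ and $y_1,\dots,y_K\sim\mathcal N(0,\Sigma^{(s)})$ are independent. The estimate is uniform over blocks and over polynomials $\phi$ of bounded degree with $\tilde O(1)$ coefficients.

**Step 6: The slow drift.** Let $y\sim\mathcal N(0,\Sigma)$ with $\Sigma=H_v^{-1}$, and hold $b$ fixed. Put $e=b-z^\circ$. The identity $\operatorname{Cov}(yy^\top,y^\top Yy)=2\Sigma Y\Sigma$, for symmetric $Y$, gives

$$\operatorname{Cov}_y(Z,f)=\tfrac12\big(eb^\top\hat H\Sigma+\Sigma\hat Hbe^\top\big)+\tfrac12\big(\Sigma\hat H\Sigma-\Sigma\big).$$

Now average over $b\sim\mathcal N(0,\hat V)$. The terms involving $z^\circ$ vanish, leaving

$$\tfrac12\big(\hat V\hat H\Sigma+\Sigma\hat H\hat V+\Sigma\hat H\Sigma-\Sigma\big)=\hat F(\Sigma).$$

By (18), the block average of $\mathsf C_r(Z_r,f_r)$ is therefore $\hat F(\Sigma^{(s)})+\tilde O(\eta^{1/4})$.

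Substitute this into (17), block by block. An incomplete final block contributes $\tilde O(\eta^{1/2})$. Since $\Pi^\circ\to\Pi$ and the hatted quantities converge, w.h.p. and uniformly for $t_0\le t\le\sigma$,

$$v_t=v(0)+\frac\gamma{T_N}\sum_{r=t_0}^{t-1}\Pi\mathcal HF(H_{v_r}^{-1})+o(1).$$

The vector field is Lipschitz on $U'$, so Grönwall's inequality gives $v_t=v((t-t_0)/T_N)+o(1)$. In particular, $v_\sigma\in U$.

Lemma 3 and Step 4 exclude the other two causes of early stopping. Hence $\sigma=t_1$ w.h.p., which proves the first claim. Averaging (18) over the blocks in $\mathcal T$ gives a Riemann sum for the integral in the second claim. ∎

### A.3 Proof of Theorem 2

The limit of a convergent solution of (6) is a zero of its vector field. Since $\Pi\mathcal H$ is injective, $F(\Sigma_\infty)=0$. By (4),

$$(\Sigma_\infty H)R+R(\Sigma_\infty H)^\top=0.$$

The eigenvalues of $\Sigma_\infty H$ are positive, so this Lyapunov equation has only the solution $R=0$. This proves (7).

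By Theorem 1, $\sqrt N(\bar\theta-\hat\theta)\to0$ in probability, and

$$\sqrt N(\tilde\theta_t-\hat\theta)=\sqrt2\,b_t+\frac{y_{t1}+y_{t2}}{\sqrt2}-(\sqrt2-1)\sqrt N(\bar\theta-\hat\theta).$$

The empirical moments of the left side therefore converge in probability to the moments of

$$\frac1\tau\int_\tau^{2\tau}\mathcal N\big(0,\Sigma_{\tau'}+2V(\Sigma_{\tau'})\big)\,d\tau' .$$

This mixture is sub-Gaussian and hence determined by its moments. So the empirical law also converges to it weakly, in probability. By (7), the mixture tends to $\mathcal N(0,H^{-1})$ as $\tau\to\infty$, both weakly and in moments. By Lemma 1, the rescaled posterior has the same limit as $N\to\infty$.

The same argument applied to $b_t+y_{t1}$ gives the covariance $\Sigma_\infty+V_\infty=H^{-1}-V_\infty$. This also equals $\frac12(H^{-1}+\Sigma_\infty)$. The strict bounds follow because $V_\infty\succ0$ and $\Sigma_\infty\succ0$. ∎

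### A.4 Proof of Theorem 3

Equations (3)–(6) are equivariant under linear changes of the parameter, so we may take $H=I$. In this proof, limits are as $M\to\infty$ and hold almost surely by the law of large numbers.

**The path of (5).** We have $L_{v_0}\to\alpha L$ in $C^2$ on compact sets. So there is $r>0$ such that, for large $M$, the box $\|Mv-\alpha\mathbf 1\|_\infty\le r$ lies in $\mathcal V$. On this box, $\mu_v$ stays near $\theta^\star$, and the eigenvalues of $H_v$ and $J(\mu_v)^\top J(\mu_v)/M$ are bounded above and below, uniformly in $M$. While $u$ is in the box,

$$\dot\Psi=-\gamma|\nabla\Psi|^2\le-c\gamma M\Psi,\qquad\|M\dot u\|_\infty\le C\gamma M\Psi^{1/2}.$$

The total displacement of $Mu$ in the supremum norm is therefore at most $C\Psi(v_0)^{1/2}$, which tends to zero. Thus $u$ never leaves the box, $\|Mv(0)-\alpha\mathbf 1\|_\infty\to0$, and $H_{v(0)}\to\alpha I$.

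**Reduction of (6).** Equation (6) preserves $J^\top v=0$. So $v(\tau)\in\mathcal V$, with mode $\theta^\star$, as long as $v(\tau)$ has positive entries and $P=\sum_mv_mh_m\succ0$. Let $\Phi_M(P)=F(P^{-1})$ and $\mathcal A_M=(\Pi\mathcal H)^*(\Pi\mathcal H)/M$, with adjoints taken in the trace inner product. After rescaling time by $\gamma M$,

$$\dot P=\mathcal A_M\Phi_M(P),\qquad M\dot v=\Pi\mathcal H\,\Phi_M(P).$$

Let $\psi_m=\nabla\ell_m(\theta^\star)$, and let $\tilde h_m=h_m-\sum_i(\mathcal I^{-1}\psi_m)_i\,\mathbb E[\psi_{1i}h_1]$ be the residual of the Hessian regressed on the score. These matrices are bounded. Uniformly over $m\le M$ and $|Y|\le1$, we have $(\Pi\mathcal HY)_m-\operatorname{tr}(\tilde h_mY)\to0$. Hence

$$\mathcal A_M\to\mathcal A,\qquad\mathcal AY=\mathbb E\big[\tilde h_1\operatorname{tr}(\tilde h_1Y)\big].$$

The hypothesis on $Y$ says that $\mathcal A$ is positive definite. So $\Pi\mathcal H$ is injective for large $M$, and

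$$Mv(\tau)-Mv(0)=\Pi\mathcal H\,\mathcal A_M^{-1}\big(P(\tau)-P(0)\big).\tag{19}$$

By (3), $V$ is linear in $\rho$ and depends smoothly on $\Sigma$ and $A/M$. Since $A/M\to\mathcal I$, the maps $\Phi_M$ converge locally in $C^1$ to a limit $\Phi^\rho$.

**A stability fact.** Suppose $\Phi(P^\dagger)=0$ and $\langle Y,\Phi'(P^\dagger)Y\rangle<0$ for all symmetric $Y\neq0$. Fix a small $r'>0$, and suppose $\Phi_M$ is close enough to $\Phi$ in $C^1$ near $P^\dagger$. By the inverse function theorem, $\Phi_M$ has a zero $P_M^\dagger$ within $r'$ of $P^\dagger$. On a fixed ball around $P^\dagger$,

$$\langle P-P_M^\dagger,\Phi_M(P)\rangle\le-c|P-P_M^\dagger|^2 .$$

So $\langle P-P_M^\dagger,\mathcal A_M^{-1}(P-P_M^\dagger)\rangle$ decays exponentially there. A solution that comes within $r'$ of $P^\dagger$ therefore converges to $P_M^\dagger$ and afterwards moves by at most $Cr'$. By (19), $Mv$ also converges and afterwards moves by at most $Cr'$ in the supremum norm. If its entries are bounded below by a fixed positive constant up to that time, then taking $r'$ small establishes Assumptions 3 and 4.

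**Case (i).** Take $\Phi(P)=\Phi^0(P)=\frac12(P^{-2}-P^{-1})$ and $P^\dagger=I$. Then $\Phi'(I)Y=-Y/2$. Near $I$, we have $\Phi_M-\Phi^0=O(\rho)$ in $C^1$, uniformly over large $M$. Since $P(0)\to I$, the stability fact applies from time zero when $\rho$ is small.

**Case (ii).** With $\mathcal I=H=I$, the limit of (3) is solved by

$$2V(\Sigma)=\frac\rho{K+d}\big(K\Sigma^2+\operatorname{tr}(\Sigma)\Sigma\big).$$

Thus $R(sI)=(s+\rho s^2-1)I$, and $P^\dagger=I/s_\rho$ is a zero of $\Phi^\rho$. Differentiating,

$$(\Phi^\rho)'(P^\dagger)Y=-\frac{s_\rho^3}2\left[Y+\frac{\rho s_\rho}{K+d}\big((2K+d)Y+\operatorname{tr}(Y)I\big)\right].$$

This map is negative definite for every $\rho>0$. Since $P(0)\to P^\dagger$, the stability fact applies from time zero.

**Case (iii).** Let $X_m$ denote the covariates. Independence and centering of the noise give $\mathcal I=H$ and $\tilde h_m=X_mX_m^\top$. Spherical symmetry gives $\mathcal AI=\nu I$ for some $\nu>0$. The limiting equation started at $I$ therefore has the solution $P=pI$, where

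$$\dot p=\frac\nu{2p}\left(\frac1p+\frac\rho{p^2}-1\right),\qquad p(0)=1.$$

The function $p$ increases to $1/s_\rho$, so this solution comes within $r'/2$ of $P^\dagger=I/s_\rho$ in finite time. Up to that time, the solution for finite $M$ follows it uniformly, and (19) gives

$$Mv_m=1+(p-1)|X_m|^2/\nu+o(1)\ge\tfrac12$$

uniformly in $m\le M$. The stability fact then applies, with the derivative computed in case (ii).

In cases (ii) and (iii), $P_M^\dagger\to I/s_\rho$. In the original coordinates, this is $\Sigma_\infty\to s_\rho H^{-1}$. ∎
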